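# Inertial Splitting Without Prior Constants or Trial Points for Variational Inclusions of Two Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a solvable inclusion $0\in\mathcal Ax+\mathcal Bx$ in a Hilbert space, where $\mathcal A$ is maximally monotone and $\mathcal B$ is monotone and single-valued. A linesearch evaluates $\mathcal B$ at trial points about which nothing is promised. We ask how fast the residual can decrease when the bound must hold at every point where $\mathcal B$ is evaluated.

We give an inertial splitting method that uses one evaluation of $\mathcal B$ and one resolvent per iteration, and no constant of the problem. If $\mathcal B$ is uniformly continuous on bounded sets, the evaluation points converge weakly to a solution, and the $n$-th has residual $O(\omega(1/n))$. Here $\omega$ is a concave modulus of continuity of $\mathcal B$ on an explicit bounded set. In the Lipschitz case this is the optimal order $1/n$.

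We then prove worst-case lower bounds for deterministic methods in infinite dimension. For $\nu$-Hölder operators with $\nu<1$, no method attains $o((n\ln n)^{-\nu})$ at all its evaluation points, although $O(n^{-(1+\nu)/2})$ is attainable at a designated output. Among methods that attain $O(1/n)$ at all evaluation points on Lipschitz problems, the order $\omega(1/n)$ cannot be improved for any modulus.

**Keywords** Variational inclusion · Inertial method · Adaptive stepsize · Modulus of continuity · Lower complexity bound

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15 · 90C60

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, let $\mathcal A:\mathcal H\to2^{\mathcal H}$ be maximally monotone, and let $\mathcal B:\mathcal H\to\mathcal H$ be monotone. A standard tool for the problem

$$\text{find }x^*\in\mathcal H\text{ such that }0\in\mathcal Ax^*+\mathcal Bx^* \tag{VI}$$

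is Tseng's forward-backward-forward method [25],

$$p_n=J_{\lambda_n\mathcal A}(x_n-\lambda_n\mathcal Bx_n),\qquad x_{n+1}=p_n+\lambda_n(\mathcal Bx_n-\mathcal Bp_n).$$

Boţ and Csetnek [4] added inertial terms of the kind studied by Alvarez and Attouch [2]. Cholamjiak, Hieu and Muu [6] freed the resulting scheme from knowledge of the Lipschitz constant in two ways: by a linesearch, and by an explicit stepsize rule. They proved weak convergence of both versions for globally Lipschitz $\mathcal B$.

Those theorems give no rate and do not distinguish between the two versions. They leave open how fast a method without prior constants can be, and whether anything is lost by giving up the linesearch. We measure speed by the residual

$$\operatorname{res}(x)=\operatorname{dist}(0,\mathcal Ax+\mathcal Bx).$$

The second question needs a definition, since any backtracking loop can be rewritten as a sequence of ordinary iterations. What survives such a rewriting is that a linesearch evaluates $\mathcal B$ at *trial points*, which its error bound does not cover. We call a residual bound **trial-free** if it holds at every point at which $\mathcal B$ is evaluated. This asks for more than the absence of backtracking, because bounds for a best iterate, an average or an outer iterate also leave points uncovered. It is the relevant requirement when evaluating $\mathcal B$ at a point means actually operating a system there.

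**Earlier work.** When the Lipschitz constant is known, Halpern's anchoring [13] gives the optimal residual order $1/n$; see Yoon and Ryu [26], and Cai and Zheng [5] for a method with one evaluation per iteration. When it is unknown, this order has been reached, in some cases up to a logarithm, through backtracking or inner loops [11, 16, 17].

Adaptive methods without linesearch for locally Lipschitz variational inequalities are given by Malitsky [18] and by Ou, Themelis and Latafat [21]. Shen and Kılınç-Karzan [24] prove last-iterate rates $o(n^{-1/2})$ for parameter-free extragradient methods. Shehu [23], studying an adaptive reflected method, remarks that a last-iterate rate $O(1/n)$ would need new ideas. For $\nu$-Hölder operators, Dang and Lan [10] obtain the order $n^{-\nu/2}$ at the best extragradient iterate. We know of no earlier trial-free bound $O(1/n)$ without prior constants, and of no lower bound separating trial-free guarantees for (VI) from ordinary ones.

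**Results.** We assume that (VI) is solvable.

1. Algorithm 3.1 uses no constant of the problem and no target accuracy. It has a trial-free bound $O(\omega(1/n))$ for every concave modulus $\omega$ of $\mathcal B$ on an explicit bounded set. For Lipschitz $\mathcal B$ the order is $1/n$, and it becomes linear under an error bound (Theorem 3.6). The iterates converge weakly if $\mathcal B$ is uniformly continuous on bounded sets (Theorem 3.7).
2. For deterministic methods in infinite dimension, the best trial-free exponent on $\nu$-Hölder problems is exactly $\nu$, even when all constants are known. Among methods with a trial-free bound $O(1/n)$ on Lipschitz problems, the order $\omega(1/n)$ is optimal for every modulus (Theorem 4.2).

With trial points, the exponent $(1+\nu)/2$ is attainable (Proposition 4.3). Thus trial points do not improve the worst-case order for Lipschitz operators, but they improve it by a power of $n$ for every Hölder exponent $\nu<1$.

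The main difficulty is that, without Lipschitz continuity, each forward step adds an error to the squared distances between iterates. These errors must not accumulate in the residual. We prevent this with inertial terms at all lags $2^j$, having the negative coefficients $-3^{-j-1}$. They let the estimate at lag $2^{j+1}$ absorb the error made at lag $2^j$.

Several ingredients come from elsewhere. Reuse of the previous evaluation is as in [19]. Iterations on averages of the whole orbit are studied in [7], and negative momentum in [12]. Inductive bounds on distances between pairs of iterates appear in [9], and our concave correction term is inspired by the Ishii–Lions method [14]. A related contrast between fixed-horizon and anytime bounds for gradient descent is raised in [15].

Section 2 collects the tools. Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bounds. Section 5 treats composite monotone inclusions.

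## 2 Preliminaries

We write $J_{\mathcal A}=(I+\mathcal A)^{-1}$ and $t_+=\max\{t,0\}$. The projection onto a closed convex set $Q$ and its normal cone are denoted by $P_Q$ and $N_Q$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. It satisfies

$$\omega(ct)\le c\,\omega(t)\quad(c\ge1),\qquad|\omega(t)-\omega(t')|\le\omega(|t-t'|). \tag{2.1}$$

We say that $\mathcal B$ *has modulus $\omega$ on $\Omega$* if $\|\mathcal Bx-\mathcal By\|\le\omega(\|x-y\|)$ for all $x,y\in\Omega$. A map that is uniformly continuous on a bounded convex set has a modulus there.

The following facts are standard [3].

**Lemma 2.1**

(i) *Let $\mathcal T$ be maximally monotone. Its graph is sequentially closed in the weak $\times$ strong topology, and $J_{\mathcal T}$ is everywhere defined and nonexpansive. If $0\in\mathcal Ty$, then $\|J_{\mathcal T}z-y\|^2+\|J_{\mathcal T}z-z\|^2\le\|z-y\|^2$ for all $z$. If $\operatorname{dom}\mathcal T$ is bounded, then $\mathcal T$ has a zero.*

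(ii) *If $\mathcal A$ is maximally monotone and $\mathcal B:\mathcal H\to\mathcal H$ is monotone and continuous, then $\mathcal A+\mathcal B$ is maximally monotone.*

(iii) *(Opial) Let $S\neq\emptyset$. If $\|q_n-x^*\|$ converges for every $x^*\in S$, and all weak sequential cluster points of $\{q_n\}$ lie in $S$, then $\{q_n\}$ converges weakly to a point of $S$.*

**Lemma 2.2** *Let $\mathcal T$ be monotone, $v\in\mathcal Tp$, $v'\in\mathcal Tp'$ and $\lambda>0$. If $\|p-x\|+\|p'-x'\|\le\varepsilon$, then*

$$\|x-x'\|^2\le\|(x+\lambda v)-(x'+\lambda v')\|^2+\varepsilon^2 .$$

*Proof* Put $a=x-x'$, $b=\lambda(v-v')$ and $c=(p-x)-(p'-x')$. Monotonicity gives $\langle b,a+c\rangle\ge0$. Hence

$$\|a+b\|^2\ge\|a\|^2-2\langle b,c\rangle+\|b\|^2\ge\|a\|^2-\|c\|^2. \qquad\square$$

Throughout the paper,

$$\alpha_j=3^{-j-1}\quad(j\ge0),\qquad\beta_k=\frac{16}{k+16}\quad(k\ge0).$$

Note that

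$$\sum_{j}\alpha_j=\frac12,\qquad\sum_j\alpha_j3^{j/2}\le\sum_j\alpha_j2^j=1,\qquad\sum_j\alpha_j2^{3j/2}=3+2\sqrt2 . \tag{2.2}$$

**Lemma 2.3** *Let $N\ge1$ and $\phi(k)=(1+k_+/N)^{-1/2}$ for $k\in\mathbb Z$. Then, for $k\ge1$,*

$$\frac12\phi(k)+\sum_{j\ge0}\alpha_j\phi(k-2^j)\le\Big(1+\frac{10}k\Big)\phi(k+1).$$

*Proof* Let $t\ge1$ be an integer. Put $\tau=\min\{t,k+1\}$ and $b=N+k+1-\tau\ge1$. Since $b\le\sqrt\tau\,b$ and $\tau\le\sqrt\tau\sqrt{b(b+\tau)}$, we have

$$\frac{\phi(k+1-t)}{\phi(k+1)}-1=\sqrt{\frac{b+\tau}b}-1=\frac{\tau}{b+\sqrt{b(b+\tau)}}\le\frac{\tau^{3/2}}{b+\tau}\le\frac{t^{3/2}}k .$$

Apply this with $t=1$ and with $t=2^j+1$. By (2.2) and the inequality $(a+1)^{3/2}\le\sqrt2\,(a^{3/2}+1)$,

$$\frac12+\sum_j\alpha_j(2^j+1)^{3/2}\le\frac12+\sqrt2\Big(\frac72+2\sqrt2\Big)<10. \qquad\square$$

## 3 An Inertial Splitting Method Without Trial Points

We work under the following hypotheses. Continuity of $\mathcal B$ is added only where it is needed.

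**Assumption A**

- **A1.** $\mathcal A:\mathcal H\to2^{\mathcal H}$ is maximally monotone.
- **A2.** $\mathcal B:\mathcal H\to\mathcal H$ is monotone.
- **A3.** $S=(\mathcal A+\mathcal B)^{-1}(0)$ is nonempty.

**Algorithm 3.1** [Inertial splitting method with dyadic lags]

**Initialization:** Take any $\tilde x\in\mathcal H$ and $\delta_0>0$. Set $z_0=J_{\mathcal A}\tilde x$ and $g_0=\tilde x-z_0+\mathcal Bz_0$.

**Stage $s=0,1,\dots$:** If $g_s=0$, stop. Otherwise set

$$\delta_s=2^{-s}\delta_0,\qquad\lambda=\frac{\delta_s}{\|g_s\|},\qquad p_0=z_s,\qquad v_0=g_s,\qquad x_k=z_s\quad(k\le0).$$

For $k=0,1,\dots$, perform the following steps.

1. Form the inertial point and the anchored point
$$y_k=x_k-\sum_{j\ge0}\alpha_j\,(x_k-x_{k-2^j}),\qquad w_k=\beta_kz_s+(1-\beta_k)y_k .$$

2. Compute
$$p_{k+1}=J_{\lambda\mathcal A}(w_k-\lambda\mathcal Bp_k),\qquad x_{k+1}=p_{k+1}+\lambda(\mathcal Bp_k-\mathcal Bp_{k+1}),\qquad v_{k+1}=\frac{w_k-x_{k+1}}\lambda .$$

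3. If
$$\|v_{k+1}\|\le\tfrac14\|g_s\|\qquad\text{or}\qquad\|\mathcal Bp_{k+1}-\mathcal Bp_k\|>\tfrac1{100}\|g_s\|, \tag{3.1}$$
set $(z_{s+1},g_{s+1})=(p_{k+1},v_{k+1})$ and begin stage $s+1$.

Put $(q_0,u_0)=(z_0,g_0)$. Let $(q_1,u_1),(q_2,u_2),\dots$ be all the pairs $(p_{k+1},v_{k+1})$, over all stages, in the order in which they are computed.

**Remark 3.2** (i) The definition of the resolvent gives $v_k\in(\mathcal A+\mathcal B)p_k$. Hence $\operatorname{res}(q_n)\le\|u_n\|$. If the algorithm stops, it has found a solution, and we extend $(q_n,u_n)$ as a constant sequence.

(ii) The operator $\mathcal B$ is evaluated exactly at $q_0,q_1,\dots$, all of which lie in $\operatorname{dom}\mathcal A$. No step is rejected, and each stage starts at the latest point.

(iii) The series in Step 1 needs $O(\log(k+2))$ vector operations, because $x_{k-2^j}=z_s$ when $2^j\ge k$. By (2.2),

$$y_k=\tfrac12x_k+\sum_j\alpha_jx_{k-2^j}. \tag{3.2}$$

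So $y_k$ and $w_k$ are convex combinations of $x_0,\dots,x_k$.

The next three lemmas concern one stage $s$, under Assumption A. Let $K=K_s\in\{1,2,\dots\}\cup\{\infty\}$ be its number of iterations. Put

$$\delta=\delta_s,\qquad\varepsilon=\frac\delta{50},\qquad\rho=\operatorname{dist}(z_s,S),\qquad N=1+\frac\rho\delta,\qquad\phi(k)=\Big(1+\frac{k_+}N\Big)^{-1/2}.$$

In their proofs we translate the space so that $z_s=0$.

Set $w_{-1}=x_0+\lambda v_0$. For $0\le k<K$ we have $w_{k-1}=x_k+\lambda v_k$. We also have $\|p_k-x_k\|\le\varepsilon/2$, because the second test in (3.1) has not yet been met. Lemma 2.2 therefore gives, for $0\le k,l<K$ and $x^*\in S$,

$$\|x_k-x_l\|^2\le\|w_{k-1}-w_{l-1}\|^2+\varepsilon^2, \tag{3.3}$$

$$\|x_k-x^*\|^2\le\|w_{k-1}-x^*\|^2+\varepsilon^2 . \tag{3.4}$$

**Lemma 3.3** *For $0\le k<K$ and $x^*\in S$,*

$$\|x_k-x^*\|^2\le\|z_s-x^*\|^2+k\varepsilon^2, \tag{3.5}$$

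$$\max\{\|x_k-z_s\|,\|y_k-z_s\|\}\le3\delta k\,\phi(k). \tag{3.6}$$

*Proof* Inequality (3.5) follows by induction from (3.4) and Remark 3.2(iii). It implies

$$\|x_k\|\le2\rho+\varepsilon\sqrt k.$$

Next, $\|w_{-1}\|=\delta$, so (3.3) with $l=0$ gives $\|x_k\|\le\|w_{k-1}\|+\delta+\varepsilon$. By induction,

$$\|x_k\|\le1.02\,\delta k.$$

If $k\le N$, then $\phi(k)\ge1/\sqrt2$, and the last bound gives (3.6) for $x_k$. If $k\ge N$, then $k\phi(k)\ge\sqrt{kN/2}$, and

$$2\rho+\varepsilon\sqrt k\le2.02\,\delta\sqrt{kN}\le3\delta k\phi(k).$$

The bound for $y_k$ follows because $k\phi(k)$ is nondecreasing for $k\ge0$. $\square$

The following estimate is the core of the analysis. Its error term does not grow with $k$.

**Lemma 3.4** *For all integers $k<K$ and $j\ge0$,*

$$\|x_k-x_{k-2^j}\|\le12\,\delta\,2^j\phi(k)+\psi_j,\qquad\text{where }\psi_j=4\varepsilon\,3^{j/2}. \tag{3.7}$$

*Proof* We use induction on $k$, for all $j$ at once. For $k\le0$ the left side vanishes. Suppose that (3.7) holds up to some index $k\ge0$ with $k+1<K$. Fix $j$ and write $\sigma=2^j$.

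If $k+1\le2\sigma$, then (3.6) gives

$$\|x_{k+1}-x_{k+1-\sigma}\|\le6\delta(k+1)\phi(k+1)\le12\delta\sigma\phi(k+1).$$

Now let $k\ge2\sigma$. Put $l=k-\sigma\ge k/2$ and $d_i=x_i-x_{i-\sigma}$. By (3.2),

$$y_k-y_l=\tfrac12d_k+\s_{i\ge0}\alpha_id_{k-2^i}.$$

Two of these differences combine into one at twice the lag, since $d_k+d_{k-\sigma}=x_k-x_{k-2\sigma}$. Thus

$$y_k-y_l=\big(\tfrac12-\alpha_j\big)d_k+\alpha_j(x_k-x_{k-2\sigma})+\sum_{i\ne j}\alpha_id_{k-2^i}.$$

Apply the induction hypothesis to every term, at level $j+1$ for the middle one. Use $\psi_{j+1}=\sqrt3\,\psi_j$, the inequality $\phi(k)\le\phi(k-\sigma)$, and Lemma 2.3. This gives

$$\|y_k-y_l\|\le12\delta\sigma\Big(1+\frac{10}k\Big)\phi(k+1)+\psi_j-\gamma_j,\qquad\gamma_j=(2-\sqrt3)\alpha_j\psi_j . \tag{3.8}$$

For the anchored points we have

$$w_k-w_l=(1-\beta_k)(y_k-y_l)+(\beta_l-\beta_k)y_l,\qquad\beta_l-\beta_k=\frac{\beta_k\sigma}{l+16}.$$

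Since $l\ge k/2$ and $N\ge1$, we have $\phi(l)\le\sqrt2\,\phi(k+1)$. Hence (3.6) gives

$$\|(\beta_l-\beta_k)y_l\|\le3\sqrt2\,\beta_k\delta\sigma\phi(k+1).$$

Put $M=12\delta\sigma\phi(k+1)+\psi_j$. Together with (3.8) and $10+4\sqrt2<16$, we obtain

$$\|w_k-w_l\|\le12\delta\sigma\phi(k+1)\,\frac{k+10+4\sqrt2}{k+16}+\psi_j-\gamma_j\le M-\gamma_j .$$

Finally, $\gamma_j\le\psi_j\le M$ and

$$\gamma_j\psi_j=\tfrac{16}3(2-\sqrt3)\,\varepsilon^2\ge\varepsilon^2.$$

Therefore (3.3) yields

$$\|x_{k+1}-x_{l+1}\|^2\le(M-\gamma_j)^2+\varepsilon^2\le M^2-\gamma_jM+\varepsilon^2\le M^2. \qquad\square$$

**Lemma 3.5** *The stage is finite, with*

$$K\le1+800^2(1+\rho/\delta). \tag{3.9}$$

*Moreover, for $0\le k<K$ and $x^*\in S$,*

$$\|p_{k+1}-p_k\|\le133\,\delta, \tag{3.10}$$

$$\|v_{k+1}\|\le200\|g_s\|+\|\mathcal Bp_{k+1}-\mathcal Bp_k\|, \tag{3.11}$$

$$\|p_{k+1}-x^*\|\le\|z_s-x^*\|+262\,\delta. \tag{3.12}$$

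*Proof* By (3.6), (3.7) and (2.2), for $0\le k<K$,

$$\|w_k-x_k\|\le\beta_k\|y_k\|+\sum_j\alpha_j\|x_k-x_{k-2^j}\|\le60\delta\phi(k)+4\varepsilon . \tag{3.13}$$

Hence, for $1\le k<K$,

$$\lambda\|v_k\|\le\|w_{k-1}-x_{k-1}\|+\|x_{k-1}-x_k\|\le72\delta\phi(k-1)+0.16\,\delta . \tag{3.14}$$

For these $k$ the first test in (3.1) fails, so $\lambda\|v_k\|>\delta/4$. Thus $\phi(k-1)>1/800$, which forces $k<800^2N$. This proves (3.9).

Now let $0\le k<K$. Since $v_k-\mathcal Bp_k\in\mathcal Ap_k$, we have

$$p_k=J_{\lambda\mathcal A}(p_k+\lambda v_k-\lambda\mathcal Bp_k).$$

Use nonexpansiveness, (3.13), (3.14) and $\lambda\|v_0\|=\delta$ to get

$$\|p_{k+1}-p_k\|\le\|w_k-x_k\|+\|x_k-p_k\|+\lambda\|v_k\|\le133\,\delta .$$

This does not involve $\mathcal Bp_{k+1}$, so it also covers the last step of the stage.

Inequality (3.11) follows from the identity

$$\lambda v_{k+1}=w_k-p_{k+1}+\lambda(\mathcal Bp_{k+1}-\mathcal Bp_k),$$

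because $\|w_k-p_{k+1}\|\le61\delta+133\delta\le200\lambda\|g_s\|$.

Finally, $k\varepsilon^2\le256\,\delta(\delta+\rho)$ and $\rho\le\|z_s-x^*\|$. So (3.5) gives $\|x_k-x^*\|\le\|z_s-x^*\|+128\delta$. Since $\|p_{k+1}-x_k\|\le134\delta$, we obtain (3.12). $\square$

To state the main theorem, put

$$D=\operatorname{dist}(z_0,S)+\delta_0,\qquad\Omega=\{x\in\operatorname{dom}\mathcal A:\ \|x-z_0\|\le524D\}.$$

**Theorem 3.6** *There are absolute constants $C,c>0$ such that, under Assumption A, Algorithm 3.1 has the following properties for all $n\ge1$.*

(i) *We have $q_n\in\Omega$ and $\|q_n-q_{n-1}\|\le CD/n$.*

(ii) *If $\mathcal B$ has modulus $\omega$ on $\Omega$, then*

$$\operatorname{res}(q_n)\le\|u_n\|\le C\,\omega\Big(\frac Dn\Big)+C\,\|g_0\|\Big(\frac D{\delta_0n}\Big)^2 . \tag{3.15}$$

(iii) *Suppose that $\mathcal B$ is $L$-Lipschitz on $\Omega$ and that $\operatorname{dist}(x,S)\le\kappa\operatorname{res}(x)$ on $\Omega$. Then, with $\bar L=L+\|g_0\|/\delta_0$,*

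$$\|u_n\|\le C\bar L\delta_0\exp\Big(-\frac{cn}{1+\kappa\bar L}\Big).$$

By (2.1), $\omega(D/n)\ge\omega(D)/n$. So the second term in (3.15) is always of lower order than the first.

*Proof* (i) Since $\sum_s\delta_s=2\delta_0$, inequality (3.12) gives

$$\|q_n-x^*\|\le\|z_0-x^*\|+524\,\delta_0\qquad(x^*\in S).$$

It follows that $q_n\in\Omega$ and that $1+\operatorname{dist}(z_s,S)/\delta_s\le525D/\delta_s$.

Let $q_n$ be computed in stage $s$. By (3.9) and a geometric sum,

$$n\le K_0+\dots+K_s\le C_0D/\delta_s$$

with an absolute constant $C_0\ge1$. That is,

$$\delta_s\le C_0D/n. \tag{3.16}$$

Now (3.10) proves (i).

(ii) Put $C_1=266\cdot20001$. We show by induction that

$$\|g_s\|\le C_1\omega(\delta_s)+4^{-s}\|g_0\|. \tag{3.17}$$

This is clear for $s=0$. Suppose that stage $s$ ends by the first test in (3.1). Then $\|g_{s+1}\|\le\|g_s\|/4$, and the claim follows from $\omega(\delta_s)\le2\omega(\delta_{s+1})$.

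Suppose instead that it ends by the second test. Then $e=\|\mathcal Bp_K-\mathcal Bp_{K-1}\|$ exceeds $\|g_s\|/100$. By (3.11), (3.10) and (2.1),

$$\|g_{s+1}\|\le20001\,e\le20001\,\omega(133\delta_s)\le C_1\omega(\delta_{s+1}).$$

This proves (3.17). For an iterate computed in stage $s$, (3.11) now gives

$$\|u_n\|\le(200C_1+133)\,\omega(\delta_s)+200\|g_0\|(\delta_s/\delta_0)^2. \tag{3.18}$$

Substituting (3.16) and using (2.1) proves (3.15).

(iii) Apply (3.17) with $\omega(t)=\bar Lt$. The error bound gives

$$\operatorname{dist}(z_s,S)/\delta_s\le(C_1+1)\kappa\bar L.$$

By (3.9), every stage has at most $C_2(1+\kappa\bar L)$ iterations, with $C_2$ absolute. Hence the stage $s$ that produces $q_n$ satisfies $s+1\ge n/(C_2(1+\kappa\bar L))$. The right side of (3.18) is at most an absolute multiple of $\bar L\delta_02^{-s}$, and (iii) follows. $\square$

**Theorem 3.7** *Let Assumption A hold, and let $\mathcal B$ be uniformly continuous on bounded sets. Then $u_n\to0$, and $\{q_n\}$ converges weakly to a point of $S$.*

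*Proof* We may assume that the algorithm does not stop. Theorem 3.6(ii) gives $u_n\to0$. By Lemma 2.1, every weak sequential cluster point of $\{q_n\}$ lies in $S$. It remains to show that $\|q_n-x^*\|$ converges for each $x^*\in S$.

By (3.12) and the summability of $\{\delta_s\}$, the sequence $\|z_s-x^*\|$ converges. To treat the points inside stage $s$, define for $k<K$

$$h_k=\|z_s-x^*\|^2+k_+\varepsilon^2-\|x_k-x^*\|^2 .$$

Then $h_k=0$ for $k\le0$, and $h_k\ge0$ by (3.5). By (3.2), (3.4) and convexity of the squared norm,

$$h_{k+1}\ge(1-\beta_k)\Big(\tfrac12h_k+\sum_j\alpha_jh_{k-2^j}\Big)\qquad(0\le k<K-1). \tag{3.19}$$

By (3.7), (3.9) and boundedness of the iterates, there is an $M$, independent of $s$, such that

$$K_s\le M/\delta_s\qquad\text{and}\qquad|h_{k+1}-h_k|\le M\delta_s .$$

In particular $K\varepsilon^2\to0$ as $s\to\infty$. Since $\|x_{K-1}-z_{s+1}\|\le134\delta_s$, it follows that $h_{K-1}\to0$.

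We claim that $\max_{k<K}h_k\to0$. Otherwise there is a $\gamma>0$ such that infinitely many stages contain an index $m<K$ with $h_m\ge2\gamma$. In such a stage put $r=\lfloor\gamma/(M\delta_s)\rfloor$, and take $s$ so large that $r>17$. Then $h_i\ge\gamma$ for $m-r\le i\le m$, and consequently $m>r$.

For $k\ge m$ we have $\beta_k\le16/r$. Also $\sum_{2^j>r}\alpha_j\le1/r$ by (2.2). Therefore (3.19) gives

$$\min_{m-r\le i\le k+1}h_i\ge\Big(1-\frac{17}r\Big)\min_{m-r\le i\le k}h_i\qquad(m\le k<K-1).$$

Thus $h_{K-1}\ge\gamma(1-17/r)^{K}$. Along these stages $r\to\infty$ and $K/r$ is bounded, so this contradicts $h_{K-1}\to0$.

The claim shows that $\|x_k-x^*\|^2-\|z_s-x^*\|^2\to0$, uniformly in $k<K_s$. Every $q_n$ of stage $s$ lies within $134\delta_s$ of such an $x_k$. Hence $\|q_n-x^*\|$ converges, and Lemma 2.1(iii) applies. $\square$

**Remark 3.8** The absolute constants above are large, and we have not optimized them. The algorithm also stores the iterates of its current stage. We make no claim about its numerical performance.

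## 4 Lower Bounds for Methods Without Trial Points

In this section $\mathcal H$ is infinite-dimensional, $Q$ is its closed unit ball, and $\mathcal A=N_Q$. Fix a modulus $\omega$. Let $\mathcal M_\omega$ be the class of continuous monotone operators $\mathcal B:\mathcal H\to\mathcal H$ that have modulus $\omega$ on $Q$ and satisfy $\|\mathcal B0\|\le\omega(1)$. By Lemma 2.1, (VI) has a solution in $Q$ for each of them.

A *deterministic method* chooses points $q_1,q_2,\dots\in Q$, where $q_n$ is an arbitrary function of $\mathcal Bq_1,\dots,\mathcal Bq_{n-1}$. The method may depend on $\omega$. Points outside $Q$ have infinite residual, so excluding them is no restriction for trial-free bounds. The best trial-free bound for the method is

$$E_n=\sup_{\mathcal B\in\mathcal M_\omega}\operatorname{res}_{\mathcal B}(q_n).$$

Algorithm 3.1 with $\tilde x=0$ and $\delta_0=1$ is such a method, after a shift of the index. By Theorem 3.6 and (2.1), it satisfies

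$$E_n\le C\,\omega(1/n) \tag{4.1}$$

for every $\omega$, with one absolute constant $C$.

The lower bound combines two facts. After any number of evaluations, a method may still have to travel a fixed distance in a direction it has not seen. A steep rise of the operator may begin just beyond its farthest point in that direction, so every advance must be short. The affine operator used below is of the type used by Park and Ryu [22].

Put $L_0=\omega(2)/4$.

**Lemma 4.1** *For every deterministic method and every $n\ge1$, there is an $L_0$-Lipschitz operator $\mathcal B_0\in\mathcal M_\omega$ with the following property. Suppose that the method, run on $\mathcal B_0$, satisfies*

$$\operatorname{res}(q_N)\le\frac{L_0}{80n}$$

*for some $N$. Then $N>n$, and there are numbers $\Delta_k\ge0$ such that*

$$\sum_{k=n+1}^N\Delta_k\ge\frac14\qquad\text{and}\qquad\omega(\Delta_k)\le16E_k\quad(n<k\le N). \tag{4.2}$$

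*Proof* **Step 1: the operator.** Put $d=2n$ and $\eta=L_0/2$. Given orthonormal vectors $e_1,\dots,e_d$, let $U$ be the linear isometry with

$$Ue_i=e_{i+1}\quad(i<d),\qquad Ue_d=-e_1,$$

which is the identity on their orthogonal complement. Define

$$x^*=\frac1{2\sqrt d}\sum_{i=1}^de_i,\qquad\mathcal B_0x=\eta(I-U)(x-x^*)=\eta\Big((I-U)x-\frac{e_1}{\sqrt d}\Big).$$

This operator is monotone and $L_0$-Lipschitz, and $\|\mathcal B_00\|\le\omega(1)$. Concavity gives $L_0t\le\omega(t)/2$ for $0\le t\le2$. So $\mathcal B_0$ has modulus $\omega/2$ on $Q$.

We choose the vectors while the method runs. For $i\le n$, once $q_i$ is known, take $e_i$ orthogonal to $q_1,\dots,q_i$ and to $e_1,\dots,e_{i-1}$. Return the value

$$\eta\Big(\sum_{j<i}\langle q_i,e_j\rangle(e_j-e_{j+1})-\frac{e_1}{\sqrt d}\Big).$$

Afterwards complete the orthonormal family by $e_{n+1},\dots,e_d$, all orthogonal to $q_1,\dots,q_n$. Then $q_i\perp e_j$ whenever $i\le n$ and $j\ge i$. Hence the returned values are exactly $\mathcal B_0q_i$. From now on $\{q_k\}$ denotes the whole run on $\mathcal B_0$.

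The unit vector $e=n^{-1/2}\sum_{j>n}e_j$ satisfies

$$\langle q_i,e\rangle=0\quad(i\le n),\qquad\langle x^*,e\rangle=\frac1{2\sqrt2}. \tag{4.3}$$

**Step 2: the method must advance along $e$.** Let $x,y\in Q$ and $v\in\mathcal Bx+N_Qx$. Then $\langle\mathcal Bx,x-y\rangle\le\langle v,x-y\rangle\le2\|v\|$. Optimizing over $y$ and $v$ gives, for every operator $\mathcal B$,

$$\|\mathcal Bx\|+\langle\mathcal Bx,x\rangle\le2\operatorname{res}_{\mathcal B}(x). \tag{4.4}$$

Since $\mathcal B_0x^*=0$ and $\|x^*\|=1/2$, monotonicity and (4.4) give

$$\langle\mathcal B_0x,x\rangle\ge-\tfrac12\|\mathcal B_0x\|,\qquad\|\mathcal B_0x\|\le4\operatorname{res}_{\mathcal B_0}(x). \tag{4.5}$$

On the span of the $e_i$ we have $U^d=-I$. Thus every $y$ in this span satisfies

$$2\|y\|=\|(I-U^d)y\|\le d\,\|(I-U)y\|.$$

Apply this to the projection of $q_N-x^*$ onto the span. With (4.5), we get

$$|\langle q_N-x^*,e\rangle|\le\frac n\eta\|\mathcal B_0q_N\|\le\frac1{10}.$$

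By (4.3), $\langle q_N,e\rangle\ge1/4$, and so $N>n$. Put $t_k=\max_{i\le k}\langle q_i,e\rangle$ and $\Delta_k=t_k-t_{k-1}$. Since $t_n=0$ and $t_N\ge1/4$, the first part of (4.2) holds.

**Step 3: every advance is short.** Fix $k>n$ with $\Delta_k>0$, and define

$$\mathcal Bx=\mathcal B_0x+\tfrac12\,\omega\big((\langle x,e\rangle-t_{k-1})_+\big)\,e .$$

The added term is monotone, vanishes at $0$, and has modulus $\omega/2$ by (2.1). Hence $\mathcal B\in\mathcal M_\omega$.

This operator agrees with $\mathcal B_0$ at $q_1,\dots,q_{k-1}$. The method therefore chooses the same point $q_k$ for both. At that point

$$\mathcal Bq_k=\mathcal B_0q_k+\tfrac12\omega(\Delta_k)e,\qquad\langle q_k,e\rangle>0.$$

By (4.4) and (4.5),

$$2E_k\ge\|\mathcal Bq_k\|+\langle\mathcal Bq_k,q_k\rangle\ge\tfrac12\omega(\Delta_k)-\tfrac32\|\mathcal B_0q_k\|\ge\tfrac12\omega(\Delta_k)-6E_k .$$

This is the second part of (4.2). $\square$

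**Theorem 4.2** *In the setting of this section, every deterministic method satisfies the following.*

(i) *We have $E_n\ge\omega(2)/(320n)$ for all $n$.*

(ii) *There is no summable sequence $d_n\ge0$ such that $16E_n<\omega(d_n)$ for all large $n$.*

(iii) *If $\omega(t)=t^\nu$ with $0<\nu<1$, then*

$$\limsup_{n\to\infty}\ (n\ln n)^\nu E_n>0 .$$

(iv) *Suppose that, for some $M$, the method satisfies $\operatorname{res}(q_n)\le M/n$ for all $n$ and all $L_0$-Lipschitz members of $\mathcal M_\omega$. Then*

$$\limsup_{n\to\infty}\frac{E_n}{\omega(1/n)}>0 .$$

*Proof* (i) The hypothesis of Lemma 4.1 cannot hold with $N=n$.

(ii) Such a sequence would give $E_k\to0$. Then for every $n$, Lemma 4.1 applies with some $N$. For large $n$, (4.2) gives $\Delta_k<d_k$, and hence $\sum_{k>n}d_k\ge1/4$. This contradicts summability.

(iii) Suppose that $(k\ln k)^\nu E_k\to0$. Take $N=\lceil n^{2/\nu}\rceil$. For large $n$ we have $E_N\le n^{-2}\le L_0/(80n)$. Then (4.2) gives

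$$\frac14\le\sum_{k=n+1}^N(16E_k)^{1/\nu}=o(1)\sum_{k=n+1}^N\frac1{k\ln k}.$$

The last sum is at most $\ln\ln N-\ln\ln n$, which is bounded in $n$. This is a contradiction.

(iv) Choose a positive integer $b\ge80M/L_0$. For every $n$, Lemma 4.1 applies with $N=bn$. So some $k\in(n,bn]$ has $\Delta_k\ge1/(4bn)\ge1/(4bk)$. By (4.2) and (2.1), $E_k\ge\omega(1/k)/(64b)$. $\square$

For Lipschitz operators, part (i) is the known lower bound of order $1/n$; compare [11, 22]. It also applies to a designated output, which can be regarded as one more point chosen by the method. Together with (4.1), this shows that trial points give no gain in order on Lipschitz problems.

The situation is different for Hölder operators. The next proposition is included only for this comparison, and we claim no novelty for it. It combines Tseng's iteration with the treatment of Hölder operators in [20] and the recursive regularization of [1].

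**Proposition 4.3** *Let $\omega(t)=t^\nu$ with $0<\nu<1$, and let $N\ge2$. There is a deterministic procedure that, for every $\mathcal B\in\mathcal M_\omega$, evaluates $\mathcal B$ at no more than $C_\nu N$ points of $Q$ and returns a point $p$ with*

$$\operatorname{res}(p)\le C_\nu N^{-(1+\nu)/2}.$$

*Proof* Put $J=\lceil\nu^{-1}\log_2N\rceil$ and $r_j=2^{-j}$. For $1\le j\le J$, define

$$k_j=\lceil2^{-j\nu/2}N\rceil,\qquad\ell_j=\frac{r_j}{\sqrt{k_j}},\qquad\lambda_j=\frac{\ell_j^{1-\nu}}2,\qquad\mu_j=\frac1{\lambda_jk_j}.$$

Let $z_0=0$ and $\mathcal A_0=N_Q$. Given $z_{j-1}$, put $\mathcal A_j=\mathcal A_{j-1}+\mu_j(I-z_{j-1})$. Obtain $z_j$ from $z_{j-1}$ by $5k_j$ steps of

$$p=J_{\lambda_j\mathcal A_j}(x-\lambda_j\mathcal Bx),\qquad x^+=P_Q\big(p+\lambda_j(\mathcal Bx-\mathcal Bp)\big).$$

The total number of evaluations is $O_\nu(N)$.

Let $y_j\in Q$ be a zero of $\mathcal A_j+\mathcal B$. We show by induction that $\|z_j-y_j\|\le r_j$, which is clear for $j=0$. Since $y_j$ is the value at $z_{j-1}$ of a resolvent of $\mathcal A_{j-1}+\mathcal B$, Lemma 2.1(i) gives

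$$\|y_j-z_{j-1}\|\le r_{j-1},\qquad\|y_j-y_{j-1}\|\le r_{j-1}. \tag{4.6}$$

The operator $\mathcal A_j+\mathcal B$ is $\mu_j$-strongly monotone. With $t=\|p-x\|$, this gives Tseng's estimate

$$\|x^+-y_j\|^2\le\|x-y_j\|^2-t^2+\lambda_j^2t^{2\nu}-\frac2{k_j}\|p-y_j\|^2 .$$

Now $\lambda_j^2t^{2\nu}\le(t^2+\ell_j^2)/4$ and $\|x-y_j\|^2\le\frac32t^2+3\|p-y_j\|^2$. Hence

$$\|x^+-y_j\|^2\le\Big(1-\frac1{2k_j}\Big)\|x-y_j\|^2+\frac{\ell_j^2}4 .$$

After $5k_j$ steps, $\|z_j-y_j\|^2\le(4\exp(-5/2)+1/2)r_j^2\le r_j^2$. This completes the induction.

By (4.6), $\|y_J-z_{j-1}\|\le4r_j$. Therefore the vector $g=-\sum_j\mu_j(y_J-z_{j-1})\in(N_Q+\mathcal B)y_J$ satisfies

$$\|g\|\le8\sum_jr_j^\nu k_j^{-(1+\nu)/2}\le8N^{-(1+\nu)/2}\sum_j2^{-j\nu/2}.$$

Finally, put $\lambda=r_J^{1-\nu}$ and return $p=P_Q(z_J-\lambda\mathcal Bz_J)$. Since $y_J=P_Q(y_J+\lambda g-\lambda\mathcal By_J)$, we have

$$\|p-z_J\|\le\tau:=3r_J+\lambda\|g\|.$$

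As $\tau\ge r_J$ and $r_J^\nu\le1/N$,

$$\operatorname{res}(p)\le\frac\tau\lambda+\tau^\nu\le\frac{2\tau}\lambda\le\frac6N+2\|g\|. \qquad\square$$

**Remark 4.4** By (4.1) and Theorem 4.2(iii), the optimal trial-free exponent on the $\nu$-Hölder class is exactly $\nu$. For $\nu<1$ it is strictly smaller than the exponent $(1+\nu)/2$ of Proposition 4.3. Algorithm 3.1 satisfies the hypothesis of Theorem 4.2(iv), so among such methods its order is optimal for every modulus. For a method designed for a single Hölder class, a factor $(\ln n)^\nu$ separates our upper and lower bounds, and we do not know which is sharp.

## 5 Application to Composite Monotone Inclusions

We apply the results to the primal-dual problem of Combettes and Pesquet [8], which is treated in [6, Sect. 5.3] under global Lipschitz assumptions.

**Problem 5.1** Let $z\in\mathcal H$, let $\mathcal A$ be maximally monotone on $\mathcal H$, and let $\mathcal C:\mathcal H\to\mathcal H$ be monotone. For $1\le i\le m$, let $\mathcal G_i$ be a real Hilbert space, let $r_i\in\mathcal G_i$, and let $\mathcal L_i:\mathcal H\to\mathcal G_i$ be bounded and linear. Let $\mathcal B_i$ and $\mathcal D_i$ be maximally monotone on $\mathcal G_i$, with $\mathcal D_i^{-1}$ single-valued and everywhere defined. Find $(x,v_1,\dots,v_m)$ such that

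$$z-\sum_{i=1}^m\mathcal L_i^*v_i\in\mathcal Ax+\mathcal Cx,\qquad v_i\in(\mathcal B_i^{-1}+\mathcal D_i^{-1})^{-1}(\mathcal L_ix-r_i)\quad(1\le i\le m).$$

As in [8], the solutions are the zeros of $\mathbb A+\mathbb B$ on $\mathcal H\times\mathcal G_1\times\dots\times\mathcal G_m$, where

$$\mathbb A(x,v)=(\mathcal Ax-z)\times\prod_{i=1}^m(r_i+\mathcal B_i^{-1}v_i),$$

$$\mathbb B(x,v)=\Big(\mathcal Cx+\sum_{i=1}^m\mathcal L_i^*v_i,\ \big(\mathcal D_i^{-1}v_i-\mathcal L_ix\big)_{i=1}^m\Big).$$

One iteration of Algorithm 3.1 for this pair applies each of $\mathcal C$, $\mathcal D_i^{-1}$, $\mathcal L_i$ and $\mathcal L_i^*$ once. It also uses one resolvent of $\mathcal A$ and one of each $\mathcal B_i^{-1}$.

**Theorem 5.2** *Suppose that Problem 5.1 has a solution, and that $\mathcal C$ and all $\mathcal D_i^{-1}$ are uniformly continuous on bounded sets. Then the points $q_n$ generated by Algorithm 3.1 for $(\mathbb A,\mathbb B)$ converge weakly to a solution. If these operators are $\nu$-Hölder on bounded sets, with $0<\nu\le1$, then*

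$$\operatorname{dist}\big(0,(\mathbb A+\mathbb B)q_n\big)=O(n^{-\nu}).$$

*Proof* The operator $\mathbb A$ is maximally monotone, being a product of maximally monotone operators. The operator $\mathbb B$ is the sum of the monotone map $(\mathcal C,\mathcal D_1^{-1},\dots,\mathcal D_m^{-1})$ and a bounded skew-adjoint linear map. It is therefore monotone, and on bounded sets it inherits uniform continuity and $\nu$-Hölder continuity. Theorems 3.7 and 3.6(ii) give the two conclusions. $\square$

The algorithm uses neither $\nu$, nor the Hölder constants, nor the norms $\|\mathcal L_i\|$.
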